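\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\emd}{\mathrm{EMD}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\uns}{\mathrm{unsat}}
\newcommand{\tclose}{$t$-\textsc{Closeness}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear Inapproximability and a Complexity Dichotomy\\ for $t$-Closeness Anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $t$-closeness principle protects a published table by requiring the sensitive values in every group of records to be distributed almost as in the whole table. Liang and Yuan proved that, for each constant $0\le t<1$, it is NP-hard to meet this requirement with the fewest suppressed cells. Their reductions use many quasi-identifiers and a large alphabet, and they suggested that an $O(\log n)$-approximation might exist for tables with $n$ rows.

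We show that for each constant $0<t<1$ the problem is NP-hard to approximate within $n^{1-\eps}$, even if the table has a \emph{single binary} quasi-identifier and the algorithm may exceed the threshold $t$ by a small constant. For rational $t$, ratio $o(n)$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$, so suppressing everything is optimal up to a constant factor. For each constant $0\le t<1$, we also rule out a polynomial-time approximation scheme when there are only two sensitive values, with either two quasi-identifiers or $O(\log n)$ binary ones. Together with suitable algorithms, these results determine exactly which constant bounds on the number of columns, the alphabet size and the number of sensitive values make the problem tractable. They also show that both exact algorithms of Liang and Yuan are essentially optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}
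A table of personal records is not made safe by deleting the names. Attributes such as district and occupation, called \emph{quasi-identifiers}, may still single out a person and so reveal a \emph{sensitive attribute}, such as the outcome of a medical test. A common remedy is to divide the records into groups and, within each group, to replace by `$\star$' every quasi-identifier on which the records disagree.

Anonymization principles specify which groups are acceptable. The $k$-anonymity principle \cite{Swe} asks for large groups, and $l$-diversity \cite{MKGV} asks that no sensitive value dominate a group. The \emph{$t$-closeness} principle of Li, Li and Venkatasubramanian \cite{LLV} asks that the distribution of sensitive values in each group be within Earth-Mover Distance $t$ of the overall distribution. In Table~\ref{tab:ex}, one third of each group tests positive, so the partition is acceptable even for $t=0$.

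\begin{table}[h]
\centering
\begin{tabular}{|c|c||c|}
\hline
District & Occupation & Test\\ \hline
North & Nurse & positive\\
North & Clerk & negative\\
North & Driver & negative\\
South & Nurse & positive\\
South & Nurse & negative\\
South & Nurse & negative\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|c||c|}
\hline
District & Occupation & Test\\ \hline
North & $\star$ & positive\\
North & $\star$ & negative\\
North & $\star$ & negative\\ \hline
South & Nurse & positive\\
South & Nurse & negative\\
South & Nurse & negative\\ \hline
\end{tabular}
\caption{A table and a $0$-closeness partition of it with cost 3.}\label{tab:ex}
\end{table}

\subsection{The Suppression Model}
As in the work of Meyerson and Williams \cite{MW}, the cost of a partition is its number of `$\star$'s. The \tclose{} problem asks for the cheapest acceptable partition. We write $n$ for the number of rows, $m$ for the number of quasi-identifiers, $q$ for the size of their alphabet, and $K$ for the number of sensitive values.

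The main theorem of Liang and Yuan \cite[Theorem~1]{LY} says that \tclose{} is NP-hard for each constant $t\in[0,1)$. All of their reductions have unbounded $m$ and $q$. They use $K=3$ for $t<1/3$, $K=4$ with a special metric for $1/3\le t<1/2$, and $K=n$ for $t\ge1/2$. The theorem concerns exact solutions only. Liang and Yuan name approximation as their main open problem, and conjecture that the best ratio may depend on $n$, giving $O(\log n)$ as an example.

\subsection{Our Contributions}
We strengthen this theorem in both the quality of the solutions it excludes and the class of tables it covers.

Our first result (Theorem~\ref{thm:linear}) concerns tables with one binary quasi-identifier. For each constant $0<t<1$ and each $\eps>0$, it is NP-hard to tell whether $n^\eps$ suppressions suffice or $\Omega(n)$ are needed. In the second case, $\Omega(n)$ are needed even for a threshold that exceeds $t$ by a constant. For rational $t$ we further exclude ratio $o(n)$, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$. This matches the trivial algorithm. Thus the best ratio does depend on $n$, as conjectured, but for every fixed $m$ the dependence is linear. As in the problem definition of \cite{LY}, the metric on the sensitive values is part of the input.

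Our second result (Theorem~\ref{thm:two}) concerns a binary sensitive attribute, where there is no choice of metric. For each constant $0\le t<1$, the problem is NP-hard to approximate within some constant larger than 1. This holds when $m=2$, and also when $q=2$ and $m=O(\log n)$. One construction covers the whole range of $t$. Under the Exponential Time Hypothesis (ETH), it excludes running time $2^{o(n)}$, and running time $2^{2^{o(m)}}n^{O(1)}$ on binary tables. The algorithms of \cite[Theorems~8 and~9]{LY} take time $2^{O(n)}m$ and, on binary tables, $2^{2^{O(m)}}n^{O(1)}$.

Finally, we show that every choice of constant bounds on $m$, $q$ and $K$ that avoids these hard cases gives a polynomial-time problem. Table~\ref{tab:summary} shows the resulting classification (Theorem~\ref{thm:dich}).

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & $t=0$ or $K$ bounded & $0<t<1$, $K$ unbounded\\ \hline
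$m=1$ & polynomial & best ratio $\Theta(n)$\\
$m$ and $q$ bounded & polynomial & best ratio $\Theta(n)$\\
$m\ge2$ bounded, $q$ unbounded & no PTAS; ratio $m$ & best ratio $\Theta(n)$\\
$m$ unbounded & no PTAS; ratio $m$ & best ratio $\Omega(n)$ and $O(n^2)$\\ \hline
\end{tabular}
\caption{The complexity of \tclose{} for rational $t$. ``No PTAS'' assumes $\mathrm{P}\ne\mathrm{NP}$. The linear lower bounds mean that ratio $o(n)$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$. The polynomial case with $m$, $q$ and $K$ all bounded is due to \cite{LY}.}\label{tab:summary}
\end{table}

\subsection{Related Work}
Restricted tables have been studied mainly for the other two principles. For constant $k$, optimal $k$-anonymity is APX-hard on binary tables \cite{BDD} and on tables with three columns \cite{BDDP,CPS}. It is polynomial when both $m$ and $q$ are bounded \cite{BW,CPS}. Liang and Yuan reduce $k$-anonymity to \tclose{} with $t=1-k/n$ and $K=n$, so these hardness results do not transfer to any constant $t$. For $l$-diversity, Xiao, Yi and Tao \cite{XYT} proved NP-hardness for $l\ge 3$. Dondi, Mauri and Zoppis \cite{DMZ} gave an $\Omega(\log l)$ lower bound on the ratio, and an $m$-approximation for bounded $K$. Our Theorem~\ref{thm:mapx} is the analogue of the latter for $t$-closeness.

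The constraint at $t=0$ also appears in fair clustering, where hardness is known for different objectives \cite{CKLV,GHW}. We know of no published inapproximability result for \tclose{} with constant $t$.

Several of our ingredients are classical. Guha and Khuller \cite{GK} encoded set systems by metrics with two distances to prove hardness of facility location. Testing consistency with complementary sets goes back to the set cover reductions of \cite{LuY,Fei}. Dyer and Frieze \cite{DF} reduced 3-dimensional matching to edge partition problems, and partitions into claws were applied to binary 3-anonymity in \cite{Agg,BW}. Our short binary encoding uses the code concatenation of Kautz and Singleton \cite{KS}. Two devices are specific to our problem. One is a small supply of ``anchor'' rows, which prevents a group from becoming acceptable by growing moderately. The other is a padding argument that handles all thresholds at once.

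\subsection{Paper Organization}
Section~\ref{sec:pre} fixes the definitions and the problems we reduce from. The lower bounds are in Section~\ref{sec:hard} and the algorithms in Section~\ref{sec:alg}. Section~\ref{sec:dich} combines them, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
A \emph{table} $\calT$ is a multiset of $n$ rows, each with $m$ quasi-identifiers (QIs) and one sensitive attribute (SA). A \emph{group} is a nonempty set of rows, where identical rows are treated as different objects. The \emph{width} $w(G)$ of a group $G$ is the number of QI columns that are not constant on $G$. Its cost is $\cost(G)=|G|\cdot w(G)$, and the cost of a partition is the total cost of its groups. We write $[c]=\{1,\dots,c\}$.

\subsection{The $t$-Closeness Problem}
The SA values form a finite metric space of diameter 1, the \emph{SA space}, given by a matrix of rational distances. (Values at distance 0 are identified.) Let $\prob(G)$ be the distribution of the SA value of a uniformly random row of $G$. The Earth-Mover Distance $\emd(\mathbf X,\mathbf Y)$ is the least cost of transporting $\mathbf X$ to $\mathbf Y$, where moving mass $x$ over distance $d$ costs $xd$. A group $G$ is \emph{$t$-close} if $\emd(\prob(G),\prob(\calT))\le t$. A \emph{$t$-closeness partition} is a partition of $\calT$ into $t$-close groups.

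\begin{problem}[\tclose{} \cite{LY}]
Given $\calT$ and its SA space, find a $t$-closeness partition of least cost. We denote this cost by $\opt_t(\calT)$.
\end{problem}

Our NP-hardness results hold for real constants $t$. In algorithms, $t$ is rational.

\begin{fact}\label{fact:emd}
\begin{enumerate}
\item[(a)] $\emd$ is a metric and is at most the total variation distance. The two are equal when $K=2$.
\item[(b)] A disjoint union of $t$-close groups is $t$-close.
\item[(c)] Every group $G$ satisfies $\emd(\prob(G),\prob(\calT))\le 1-|G|/n$.
\end{enumerate}
\end{fact}
Part (a) is standard. Part (b) follows by averaging the transport plans. Part (c) follows from (a), since the uniform distributions on $G$ and on $\calT$ are at total variation distance $1-|G|/n$.

\subsection{Source Problems}
Call a CNF formula \emph{sparse} if each clause has at most three literals and each variable occurs at most five times. Let $\uns(\varphi)$ be the least number of clauses of $\varphi$ violated by an assignment.

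\begin{fact}\label{fact:sat}
Let $\varphi$ range over sparse formulas, and let $s$ be its number of clauses.
\begin{enumerate}
\item[(a)] For some $\gamma_0>0$, it is NP-hard to distinguish $\uns(\varphi)=0$ from $\uns(\varphi)\ge\gamma_0s$ \cite{Fei}.
\item[(b)] Under ETH, satisfiability of $\varphi$ cannot be decided in time $2^{o(s)}$ \cite{IPZ}.
\end{enumerate}
\end{fact}
In (b), the bound on occurrences comes from the usual replacement of each variable by a cycle of implications, which keeps the size linear.

Given a family of triples on a ground set, the \emph{defect} of a subfamily is the number of elements that it does not cover exactly once. The next lemma is the known reduction to bounded 3-dimensional matching \cite{GJ,Kann,Pet}. We include the proof because we need both the gap and the linear size.

\begin{lemma}\label{lem:3dm}
From a sparse formula $\varphi$ with $s$ clauses one can construct in polynomial time disjoint sets $X,Y,Z$ of equal size $\nu$, with $s\le \nu\le14s$, and a family $\calS\subseteq X\times Y\times Z$ with the following properties. Every element lies in one, two or three triples. If $\varphi$ is satisfiable, some subfamily has defect $0$. Every subfamily has defect at least $\uns(\varphi)/5$.
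\end{lemma}
\begin{proof}
For a variable with $c$ occurrences, create ring elements $a_1,\dots,a_{2c}$, alternately in $X$ and $Y$, and tips $\tau_1,\dots,\tau_{2c}$ in $Z$. Its $i$-th ring triple is $\{a_i,a_{i+1},\tau_i\}$, with indices modulo $2c$. The $j$-th occurrence owns $\tau_{2j}$ if it is positive and $\tau_{2j-1}$ if it is negative. For each clause, create $x\in X$ and $y\in Y$, and a triple $\{x,y,\tau\}$ for each tip $\tau$ owned by one of its literals. Take three copies of this system, rotating the roles of $X,Y,Z$. For each tip, add the triple formed by its three copies. The bounds on $\nu$ and on the number of triples per element are immediate.

Given a satisfying assignment, make the same choices in each copy. Choose the odd ring triples of true variables and the even ring triples of false variables. For each clause, choose the triple of one true literal. The added triples then cover the remaining tips.

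Conversely, fix a subfamily and consider the first copy. Call a variable or clause \emph{clean} if all elements created for it are covered exactly once. A clean variable uses exactly its odd or exactly its even ring triples; set it to true or false accordingly. Set the other variables arbitrarily. A clean clause with clean variables uses a tip that no chosen ring triple covers, so it is satisfied. Each element counted in the defect affects at most five clauses.
\end{proof}

\section{Inapproximability Results}\label{sec:hard}
This section proves our two main theorems.

\begin{theorem}\label{thm:linear}
Let $0<t<1$ be a constant, and consider tables with one binary QI.
\begin{enumerate}
\item[(a)] There is a constant $\sigma>0$ such that, for every $\eps>0$, it is NP-hard to distinguish
\[
\opt_t(\calT)\le n^{\eps}\qquad\text{from}\qquad \opt_{t+\sigma}(\calT)\ge\sigma n .
\]
In particular, \tclose{} is NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$.
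\item[(b)] Let $t$ be rational, and let $g$ be computable, nondecreasing and unbounded. Then \tclose{} has no polynomial-time $n/g(n)$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
For every constant $0\le t<1$ there is $\eps>0$ such that \tclose{} with $K=2$ is NP-hard to approximate within $1+\eps$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2$;
\item[(b)] $q=2$ and $m=O(\log n)$.
\end{enumerate}
Under ETH, neither case can be solved exactly in time $2^{o(n)}$, and case (b) cannot be solved exactly in time $2^{2^{o(m)}}n^{O(1)}$.
\end{theorem}

Every SA space contains two values at distance 1. Hence Theorem~\ref{thm:two} applies to every fixed SA space, including the one in which all distinct values are at distance 1.

\subsection{One Binary Quasi-Identifier}
A \emph{$(k,\gamma)$-cover instance} consists of a universe $U$ and $M$ subsets of $U$, each of size $|U|/k$. It is a \emph{yes-instance} if some $k$ of the sets partition $U$. It is a \emph{no-instance} if every choice of at most $k$ sets misses at least $\gamma|U|$ elements.

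We build a table in which a small $t$-close group must contain sets that cover nearly all of $U$. To stop the group from simply taking many sets, we make it necessary for nearly half of its rows to be anchors, and we supply only $k$ anchors.

\begin{lemma}\label{lem:cover}
Let $0<t<1$ and $0<\gamma\le1$. Let $\alpha,\beta,\sigma$ be rationals with
\begin{equation}\label{eq:par}
t<\beta\le\min\{1,3t/2\},\qquad 0<\sigma\le(\beta-t)\gamma/60,\qquad t-2\sigma\le\alpha\le t-\sigma .
\end{equation}
Take a $(k,\gamma)$-cover instance and a multiple $W$ of $|U|$ with $W\ge(k+M+1)/\sigma$. In time polynomial in $W$ and the input size, one can construct a table $\calT$ with one binary QI and $n=2W+k+M+1$ rows such that $\opt_t(\calT)\le2k$ for a yes-instance, and $\opt_{t+\sigma}(\calT)\ge\sigma n$ for a no-instance.
\end{lemma}
\begin{proof}
The table has the following rows:
\begin{itemize}
\item $k$ \emph{anchors};
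\item one \emph{set row} for each of the $M$ sets;
\item $W$ \emph{element clients}, with $W/|U|$ of them for each element of $U$;
\item $W$ \emph{anchor clients};
\item one \emph{outlier}.
\end{itemize}
The QI is 0 for the anchors and 1 for all other rows. Each row has its own SA value, so we identify rows with SA values. Every anchor is at distance $\alpha$ from every anchor client. Every set row is at distance $\alpha$ from the clients of the elements of its set. The outlier is at distance 1 from all other rows. All remaining pairs of distinct rows are at distance $\beta$. By (\ref{eq:par}) we have $\sigma\le t/120$, and so $\alpha<\beta\le2\alpha$. Hence this is a metric of diameter 1.

Let $\mathbf Q$ be the uniform distribution on the $2W$ clients. By Fact~\ref{fact:emd}(c),
\begin{equation}\label{eq:Q}
\emd(\mathbf Q,\prob(\calT))\le(k+M+1)/n\le\sigma .
\end{equation}

Consider first a yes-instance. Let $G$ consist of the anchors and the rows of $k$ sets that partition $U$. Each of these set rows has mass $1/(2k)$ in $\prob(G)$, which equals the $\mathbf Q$-mass of the clients of its elements. The anchors have mass $1/2$, which equals the $\mathbf Q$-mass of the anchor clients. So $\emd(\prob(G),\mathbf Q)\le\alpha$, and $G$ is $t$-close by (\ref{eq:Q}). The other rows form a group of width 0. It is $t$-close by Fact~\ref{fact:emd}(c), because $2k/n\le\sigma\le t$. This partition costs $2k$.

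Now consider a no-instance, and let $G$ be any $(t+\sigma)$-close group. We claim that $|G|\ge\sigma n$. By (\ref{eq:par}) and (\ref{eq:Q}), some transport plan from $\prob(G)$ to $\mathbf Q$ costs at most $t+2\sigma\le\alpha+4\sigma$. Let $\zeta$ be the mass that it leaves in place, and let $\mu$ be the mass that it moves over distance exactly $\alpha$. Mass can stay only at clients that belong to $G$, so $\zeta\le|G|/(2W)$.

The mass counted by $\mu$ goes from anchors to anchor clients, or from set rows to clients of their elements. Each kind contributes at most $1/2$. Let $j$ be the number of set rows in $G$.

\textbf{Case 1:} $j\le(1+\gamma/2)k$. Any $k$ or fewer of the sets cover at most a $1-\gamma$ fraction of $U$, and each further set adds at most $1/k$. So the $j$ sets cover at most a $1-\gamma/2$ fraction, and $\mu\le1-\gamma/4$.

\textbf{Case 2:} $j>(1+\gamma/2)k$. The anchors in $G$ have mass at most $k/(k+j)<2/(4+\gamma)\le1/2-\gamma/10$. So $\mu\le1-\gamma/10$.

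In both cases $(\beta-\alpha)(1-\mu)\ge(\beta-t)\gamma/10\ge6\sigma$. All mass not counted by $\zeta$ or $\mu$ moves over distance at least $\beta$. Therefore
\[
\alpha+4\sigma\ \ge\ \alpha\mu+\beta(1-\mu-\zeta)\ =\ \alpha+(\beta-\alpha)(1-\mu)-\beta\zeta\ \ge\ \alpha+6\sigma-\zeta .
\]
Thus $\zeta\ge2\sigma$ and $|G|\ge4\sigma W\ge\sigma n$, as claimed.

In any $(t+\sigma)$-closeness partition, take a group that contains an anchor. It has at least $\sigma n>k$ rows, so it also contains a row whose QI is 1. Its cost is therefore at least $\sigma n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Apply Lemma~\ref{lem:3dm} to the formulas of Fact~\ref{fact:sat}(a). Regard the triples as subsets of $U=X\cup Y\cup Z$, and put $k=\nu$. A satisfiable formula gives a yes-instance.

If at most $k$ triples miss exactly $u$ elements, then they cover at most $u$ elements more than once, so their defect is at most $2u$. When $\uns(\varphi)\ge\gamma_0s$, it follows that $u\ge\gamma_0s/10\ge\gamma_0|U|/420$. We then have a no-instance with $\gamma=\gamma_0/420$.

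Since $\gamma$ is an absolute constant, we can fix rationals $\alpha,\beta,\sigma$ that satisfy (\ref{eq:par}) and depend only on $t$. Apply Lemma~\ref{lem:cover} with the least admissible $W\ge(2k)^{\lceil1/\eps\rceil}$. The table has polynomial size, and $2k\le n^\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
We reduce from \textsc{Multicolored Clique}. The input is a graph whose vertex set $V$ is divided into independent sets $V_1,\dots,V_c$, with $c\ge3$, and the question is whether it has a clique on $c$ vertices. This problem is W[1]-hard with parameter $c$ \cite{FHRV}. Put $k=\binom c2$ and $\gamma=1/(8k)$. We first build a $(k,\gamma)$-cover instance.

Identify the vertices with distinct nonzero vectors of $\mathbb F_2^\ell$, where $\ell=\lceil\log_2(|V|+1)\rceil$. The universe $U$ is the disjoint union of $2k$ \emph{blocks} $U_{i,j}$, one for each ordered pair of distinct $i,j\in[c]$. Each block is a copy of $\mathbb F_2^\ell$. For each $i$, fix a permutation $\pi_i$ of $[c]\setminus\{i\}$ that is a single cycle. For $u\in V_i$ and $j\ne i$, let
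\[
S(u,j)=\{x\in U_{i,j}:\langle x,u\rangle=0\}\ \cup\ \{x\in U_{i,\pi_i(j)}:\langle x,u\rangle=1\}.
\]
An edge $uv$ with $u\in V_i$ and $v\in V_j$ has \emph{type} $\{i,j\}$ and contributes the set $S(u,j)\cup S(v,i)$. This set consists of halves of four different blocks, so its size is $|U|/k$. The $k$ edges of a clique put two complementary halves in each block, so their sets partition $U$.

Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence two halves of one block are disjoint only if they are complementary halves defined by the same vertex, and otherwise they share at least $2^\ell/4=\gamma|U|$ points.

Suppose the sets of some $k$ edges are pairwise disjoint. Two sets of type $\{i,j\}$ share the zero vector of $U_{i,j}$, so there is exactly one edge of each type. Disjointness in $U_{i,\pi_i(j)}$ forces the edges of types $\{i,j\}$ and $\{i,\pi_i(j)\}$ to have the same endpoint in $V_i$. Since each $\pi_i$ is a single cycle, the edges form a clique. So if there is no clique, any $k$ sets include two that share at least $\gamma|U|$ points. Their sizes add up to $|U|$, so they miss at least $\gamma|U|$ points. Fewer than $k$ sets miss at least $|U|/k$ points. We thus have a no-instance.

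Set $\beta=\min\{1,3t/2\}$, $\sigma=(\beta-t)\gamma/60$ and $\alpha=t-\sigma$. Compute the least $n_0$ with $g(n_0)>2k/\sigma$; it depends only on $c$. Apply Lemma~\ref{lem:cover} with the least admissible $W\ge n_0$. If a clique exists, an $n/g(n)$-approximation returns a partition of cost at most $2kn/g(n)<\sigma n$. Otherwise every $t$-closeness partition costs at least $\sigma n$. This decides \textsc{Multicolored Clique} in fixed-parameter time.
\end{proof}

\subsection{Two Sensitive Values}
Both parts of Theorem~\ref{thm:two} use the same rows and SA values, and differ only in the QIs. The rows come from a graph with red and blue edges. A \emph{claw} is a set of one blue and two red edges with a common endpoint, called its \emph{center}.

\begin{lemma}\label{lem:claw}
From a sparse formula $\varphi$ with $s$ clauses one can construct in polynomial time a simple bipartite graph $H$ of maximum degree at most 7, with $B=\Theta(s)$ blue edges and $2B$ red edges, such that:
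\begin{enumerate}
\item[(a)] if $\varphi$ is satisfiable, the edges of $H$ can be partitioned into claws;
\item[(b)] if $H$ has $B-j$ edge-disjoint claws, then $j\ge\uns(\varphi)/15$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the incidence graph of the triples and elements of Lemma~\ref{lem:3dm}. Color an edge blue if its element is in $X$, and red otherwise. To an element $u$ lying in $D_u$ triples, attach $D_u-1$ pairs of pendant edges. A pair has two red edges if $u\in X$, and one edge of each color otherwise. There are $B=|\calS|+2(|\calS|-\nu)$ blue edges and $2|\calS|+4(|\calS|-\nu)=2B$ red edges.

Given a subfamily of defect 0, take the claws centered at its triples. Each element $u$ is left with $D_u-1$ incidence edges, and each of these forms a claw with one pendant pair. This proves (a).

For (b), select the triples that are centers of the given claws. Exactly $3j$ edges are uncovered, and each edge meets exactly one element. Let $u$ be an element all of whose edges are covered, and suppose it lies in $a$ selected triples. Its other $(D_u-a)+2(D_u-1)$ edges are partitioned into claws centered at $u$. So $a\equiv1\pmod3$, and since $0\le a\le3$ we get $a=1$. The selected triples therefore have defect at most $3j$, and Lemma~\ref{lem:3dm} gives (b).
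\end{proof}

Fix $t\in[0,1)$. Choose an integer $h\ge1$ with $\rho:=2h/(2h+1)>t$, and put $\delta=1/(24h)$. The two SA values are \emph{red} and \emph{blue}. Create one blue row for each blue edge of $H$, and $h$ red rows for each red edge. These are the \emph{core} rows. There are $N=(2h+1)B$ of them, and a $\rho$ fraction of them is red.

If $t=0$, the table consists of the core rows, and we put $p=\rho$. If $t>0$, fix a rational constant $p$ with
\[
\rho-t\ \le\ p\ \le\ \rho-t+\min\{t,\ \delta/(2h+1)\},
\]
and an integer constant $C\ge1/t$ such that $Cp$ is an integer. Add $(C-1)N$ \emph{padding} rows, colored so that exactly a $p$ fraction of the whole table is red. This is possible because $Cp$ and $C(1-p)$ are positive integers. In both cases $n=\Theta(s)$.

A set of rows $G$ with $r(G)$ red and $b(G)$ blue rows has \emph{surplus}
\[
\Delta(G)=r(G)-2h\,b(G)=(2h+1)\bigl(r(G)-\rho|G|\bigr).
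\]
Call a group \emph{local} if it consists of core rows whose edges have a common endpoint. For a partition $\calP$, let $f(\calP)$ be the number of red core rows outside local groups.

\begin{lemma}\label{lem:rows}
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, there is a $t$-closeness partition in which each group consists either of all the rows of one claw or of all the padding rows.
\item[(b)] Every $t$-close group $G$ has $\Delta(G)\le\delta|G|$. If $G$ is also local, then $\Delta(G)\le0$.
\item[(c)] Every $t$-closeness partition $\calP$ has $f(\calP)\ge\uns(\varphi)/15$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:emd}(a), a group is $t$-close exactly when its red fraction lies in $[p-t,p+t]$.

(a) Use Lemma~\ref{lem:claw}(a). The rows of a claw have red fraction $\rho\in[p,p+t]$. The padding group, if present, is $t$-close by Fact~\ref{fact:emd}(c), since $1/C\le t$.

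(b) The first bound follows from $p+t\le\rho+\delta/(2h+1)$. A local group has at most $7h$ rows, so its surplus is an integer that is at most $7h\delta<1$.

(c) Let $f=f(\calP)$. Assign each local group of $\calP$ to one common endpoint of its edges. Suppose vertex $v$ receives $b_v$ blue rows. By (b), it receives at most $2hb_v$ red rows. Give each red row weight $1/h$. We obtain a fractional assignment of red edges to their endpoints in which each edge has total weight at most 1 and each $v$ receives at most $2b_v$. Its total weight is $2B-f/h$. By integrality of maximum flows, some integral assignment obeys the same bounds and assigns at least $2B-f/h$ red edges.

At each $v$, distribute the assigned red edges among its $b_v$ blue edges, at most two to each. At most $B$ blue edges take part, each at only one vertex. Hence at least $B-f/h$ of them receive two red edges, and these form edge-disjoint claws. Lemma~\ref{lem:claw}(b) gives $f\ge f/h\ge\uns(\varphi)/15$.
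\end{proof}

It remains to choose QIs for which a large $f(\calP)$ is expensive.

\begin{lemma}\label{lem:twocol}
The rows can be given two QIs so that $\opt_t(\calT)\le N$ if $\varphi$ is satisfiable, and $\opt_t(\calT)\ge N+\uns(\varphi)/30$ always.
\end{lemma}
\begin{proof}
The QIs of a core row are the two endpoints of its edge, with one column for each side of $H$. Padding rows have the same new symbol in both columns. The partition of Lemma~\ref{lem:rows}(a) costs $N$.

Let $\calP$ be any $t$-closeness partition, and let $f=f(\calP)$. By Lemma~\ref{lem:rows}(b), a local group with $r\ge1$ red rows has at least $r/(2h)$ blue rows. It therefore involves at least two edges and costs at least $r(1+\frac1{2h})$. A nonlocal group that contains a core row has width 2. Hence
\[
\cost(\calP)\ \ge\ (2hB-f)\Bigl(1+\frac1{2h}\Bigr)+2f\ \ge\ N+\frac f2 .
\]
Lemma~\ref{lem:rows}(c) completes the proof.
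\end{proof}

With binary QIs, a local group on two edges is cheaper per row than a claw. Such a group uses too many blue rows, however, and we account for this by putting a price on surplus.

\begin{lemma}\label{lem:binary}
Let $\ell=\lceil\log_2|V(H)|\rceil$. In polynomial time, the rows can be given $O(\ell)$ binary QIs so that $\opt_t(\calT)\le3\ell N$ if $\varphi$ is satisfiable, and $\opt_t(\calT)\ge\ell\,(3N+\uns(\varphi)/60)$ always.
\end{lemma}
\begin{proof}
Let $A=2^{96}$. A word in $[A]^\ell$ agrees in at least $\ell/48$ positions with at most $2^\ell A^{\ell-\ell/48}=2^{-\ell}A^\ell$ words. So we can greedily give each vertex $v$ a word $c_v\in[A]^\ell$ such that any two words agree in fewer than $\ell/48$ positions. This takes polynomial time, because $A^\ell=s^{O(1)}$. Since $H$ has maximum degree at most 7, we can also greedily find $\chi:V(H)\to[50]$ that separates any two vertices at distance at most 2. Put $\psi_i(v)=(\chi(v),c_v[i])$.

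Create a column $(i,a)$ for each $i\in[\ell]$ and $a\in[50]\times[A]$. A row of the edge $uv$ has a 1 in this column if $a\in\{\psi_i(u),\psi_i(v)\}$, and a 0 otherwise. Padding rows have 0 in these columns. Add $10\ell$ further columns that are 0 on core rows and 1 on padding rows. The widths are as follows.
\begin{itemize}
\item A local group involving $j\ge2$ edges has width exactly $j\ell$. Indeed, each $\psi_i$ is injective on its $j+1$ vertices, and the nonconstant columns are those of the $j$ leaves.
\item A nonlocal group of core rows has width at least $7\ell/2$. Since $H$ has no triangle, the group involves two edges with four distinct endpoints. The map $\psi_i$ is injective on these endpoints for at least $\ell-6\ell/48=7\ell/8$ values of $i$. Each such $i$ gives four nonconstant columns.
\item A group with both core and padding rows has width at least $10\ell$.
\end{itemize}
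In particular, the partition of Lemma~\ref{lem:rows}(a) costs $3\ell N$.

Let $G$ be a $t$-close group, and let $G^\circ$ be its set of core rows. Put $e(G)=0$ if $G$ is local, and $e(G)=|G^\circ|$ otherwise. We claim that
\begin{equation}\label{eq:price}
\cost(G)/\ell\ \ge\ 3|G^\circ|+6\Delta(G^\circ)+e(G)/4 .
\end{equation}
This is trivial if $G^\circ$ is empty. Four cases remain.

\textbf{Case 1:} $G$ is local and involves at least three edges. Then $w(G)\ge3\ell$ and $\Delta(G)\le0$.

\textbf{Case 2:} $G$ is local and involves at most two edges. Since $\Delta(G)\le0$, one of the edges is blue. So $r(G)\le h\le h\,b(G)$, which gives $|G|\le2h\,b(G)$ and $\Delta(G)\le-h\,b(G)\le-|G|/2$. The right side of (\ref{eq:price}) is at most 0.

\textbf{Case 3:} $G$ is nonlocal and $G=G^\circ$. Then $6\Delta(G)\le6\delta|G|\le|G|/4$, so the right side is at most $7|G|/2$.

\textbf{Case 4:} $G$ has both core and padding rows. Since $\Delta(G^\circ)\le|G^\circ|$, the right side is at most $10|G|$.

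This proves (\ref{eq:price}). Sum it over the groups of a $t$-closeness partition $\calP$. The core has total surplus 0, so $\cost(\calP)/\ell\ge3N+f(\calP)/4$. Lemma~\ref{lem:rows}(c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We have $N=\Theta(s)$. So Lemmas~\ref{lem:twocol} and~\ref{lem:binary} turn the gap of Fact~\ref{fact:sat}(a) into a constant-factor gap. They also show that the exact optimum decides whether $\varphi$ is satisfiable. Since $n=\Theta(s)$, and $m=O(\log s)$ in Lemma~\ref{lem:binary}, each running time in the theorem would be $2^{o(s)}$. This contradicts Fact~\ref{fact:sat}(b).
\end{proof}

\section{Exact and Approximation Algorithms}\label{sec:alg}
The algorithms below are simple. Their purpose is to show where the hardness results must stop. A \emph{class} is a maximal set of rows with identical QIs.

\begin{theorem}\label{thm:mapx}
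If $t=0$ or $K$ is bounded, then \tclose{} has a polynomial-time $m$-approximation. In particular, it is then solvable exactly in polynomial time when $m=1$.
\end{theorem}
\begin{proof}
Let $C_1,\dots,C_z$ be the classes. Consider choices of subsets $G_i\subseteq C_i$ such that each $G_i$, and also the remainder $R=\calT\setminus\bigcup_iG_i$, is empty or $t$-close. Such a choice gives a partition of cost at most $m|R|$. In an optimal partition, merge the groups of width 0 within each class, and merge all groups of positive width. By Fact~\ref{fact:emd}(b), this is a valid choice with $|R|\le\opt_t(\calT)$. So it suffices to minimize $|R|$.

Whether a group is $t$-close depends only on its \emph{count vector}, which lists its number of rows with each SA value. It can be tested by linear programming. If $K$ is bounded, there are at most $(n+1)^K$ count vectors. For $j=1,\dots,z$ in turn, compute all attainable count vectors of $\bigcup_{i\le j}(C_i\setminus G_i)$ by trying every admissible count vector for $G_j$. Among the final vectors that are zero or $t$-close, pick one with least sum.

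If $t=0$, let $\mathbf a$ be the count vector of $\calT$ divided by the greatest common divisor of its entries. A set of rows is empty or $0$-close exactly when its count vector is an integer multiple of $\mathbf a$. Let each $G_i$ realize the largest multiple that fits in $C_i$. The count vector of $R$ is then also a multiple of $\mathbf a$, and $|R|$ is minimum.
\end{proof}

\begin{theorem}\label{thm:zero}
If $m$ and $q$ are bounded, then $0$-\textsc{Closeness} is solvable in polynomial time for arbitrary $K$.
\end{theorem}
\begin{proof}
As in \cite{CPS,LY}, describe a group by its \emph{pattern}, the string of QI symbols and `$\star$'s that it publishes. There are $(q+1)^m$ patterns. Let $\mathbf a=(a_1,\dots,a_K)$ be as in the previous proof. Try all ways to choose an integer $z_\pi\in\{0,\dots,n\}$ for each pattern $\pi$. Give $\pi$ exactly $z_\pi a_i$ slots for SA value $i$. A row may fill such a slot if it has value $i$ and agrees with $\pi$ outside the `$\star$'s. Among the choices that admit a perfect matching between rows and slots, take one with the fewest `$\star$'s summed over all slots. The matching gives a $0$-closeness partition of at most that cost. An optimal partition gives one of these choices, with sum $\opt_0(\calT)$.
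\end{proof}

\begin{theorem}\label{thm:general}
For every constant integer $c\ge1$, \tclose{} can be approximated in polynomial time within $\max\{1,nm/c\}$. For $n\ge 2$ it can also be approximated in polynomial time within $\binom n2$.
\end{theorem}
\begin{proof}
For the first ratio, try every set of at most $c$ rows and every partition of that set, and group the other rows by class. Return the cheapest feasible partition among these and $\{\calT\}$. If $\opt_t(\calT)\le c$, then at most $c$ rows lie in optimal groups of positive width, so by Fact~\ref{fact:emd}(b) the output is optimal. Otherwise it costs at most $nm\le(nm/c)\opt_t(\calT)$.

For the second ratio, join two rows if their QIs differ in at most $D$ columns, and let $\calP_D$ be the partition into connected components. Return the cheapest feasible $\calP_D$ with $0\le D\le m$. Let $D$ be the largest width in an optimal partition, so that $\opt_t(\calT)\ge2D$. Each group of $\calP_D$ is a union of optimal groups, so it is $t$-close. As in \cite{Agg}, its width is at most the total Hamming length of a spanning tree, which is at most $(n-1)D$. Hence $\cost(\calP_D)\le n(n-1)D\le\binom n2\opt_t(\calT)$.
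\end{proof}

\section{A Dichotomy for $t$-Closeness}\label{sec:dich}
\begin{theorem}\label{thm:dich}
Fix a rational $t\in[0,1)$ and bounds $\bar m\ge1$, $\bar q\ge2$ and $\bar K\ge2$, each an integer or $\infty$. Consider \tclose{} on instances with $m\le\bar m$, $q\le\bar q$ and $K\le\bar K$.
\begin{enumerate}
\item If $t>0$ and $\bar K=\infty$, it is NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$.
\item Otherwise, if $\bar m=1$, or if both $\bar m$ and $\bar q$ are finite, it is solvable in polynomial time.
\item In all remaining cases it has an $m$-approximation, and it is NP-hard to approximate within some constant larger than 1.
\end{enumerate}
\end{theorem}
\begin{proof}
Case 1 is Theorem~\ref{thm:linear}(a). In the other cases $t=0$ or $\bar K$ is finite, so Theorem~\ref{thm:mapx} gives the $m$-approximation and settles $\bar m=1$.

Suppose $\bar m$ and $\bar q$ are finite. If $t=0$, use Theorem~\ref{thm:zero}. If $\bar K$ is finite, use \cite[Theorem~9]{LY}: \tclose{} is fixed-parameter tractable in $m$ and the total number of QI and SA symbols.

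In Case 3, either $\bar m\ge2$ and $\bar q=\infty$, or $\bar m=\infty$. These are covered by parts (a) and (b) of Theorem~\ref{thm:two}.
\end{proof}

\section{Conclusions}\label{sec:con}
For every threshold strictly between 0 and 1, a single binary quasi-identifier already leaves essentially no room for approximation. With two sensitive values, two quasi-identifiers already rule out an approximation scheme, while one does not.

Two gaps in Table~\ref{tab:summary} remain. When $m$ is unbounded, we have not determined the best ratio as a function of $n$ alone; it lies between linear and quadratic. When $t=0$ or $K$ is bounded, our lower bound is a constant close to 1, while our algorithm has ratio $m$. It would also be interesting to find the largest relaxation of the threshold for which Theorem~\ref{thm:linear}(a) still gives ratio $n^{1-\eps}$.

\end{document}
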